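# Estimating Product Interactions in Bundle Demand from Two Trips per Consumer

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bundle demand model of Lanier, Large and Quah, all consumers share one matrix of inner products between latent product attributes, while tastes and price coefficients are personal. Their consistency theorem requires every consumer to be observed many times. We show that two shopping trips per consumer suffice to estimate the shared matrix consistently as the number $N$ of consumers grows. The number of goods is fixed and at least two, prices vary over an open set, and the personal parameters are bounded but may depend on prices in any way. With at least four goods and a price density bounded below on that set, a bias-corrected estimator has error at most $N^{-1/2}\exp(C(\ln N)^{2/3})$ with high probability, and is asymptotically normal after studentization. The exponent $2/3$ is minimax optimal when the number of attributes is unrestricted and each consumer has her own vector of attribute–expenditure interactions. In the original, narrower specification, with a bounded and compactly supported price density, no fixed number of trips gives a uniform root-$N$ rate, even up to powers of $\ln N$, and one trip gives no uniform rate faster than $1/\ln N$.

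**JEL classification:** C13, C23, C25, D12

**Keywords:** discrete choice, demand estimation, incidental parameters, negative sampling, minimax rates

## 1 Introduction

A retailer or a regulator who wants to predict the effect of a price change needs to know which goods are used together and which replace one another. Shopping baskets carry this information, but they mix it with differences between shoppers. Two goods may appear together because they are complements, or because the people who like one also like the other (Gentzkow, 2007). A long purchase record for each shopper separates these explanations. Many datasets, however, contain many shoppers and only a few visits by each.

Lanier, Large and Quah (2022), henceforth LLQ, develop a model of bundle choice together with an estimator that avoids summing over all bundles. Their Theorem 1 proves consistency when the number of consumers is fixed and the number of trips per consumer diverges. They leave two problems open: obtaining a limiting distribution for inference, and handling consumers who are seen only a few times. We solve the second problem for the parameter that consumers share, using new estimators, and we obtain a limiting distribution in that setting.

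### 1.1 The model

There are $L$ goods, whose unobserved attributes form the columns of a $K\times L$ matrix $A$. At prices $p$, a bundle $q\in\mathbb N_0^L$ gives utility

$$U(q,p)=b'Aq-q'A'Aq-d_1p'q-d_2(p'q)^2-2(\tilde d'Aq)(p'q), \tag{1}$$

plus an independent Gumbel shock. Every consumer has her own $(b,d_1,d_2,\tilde d)$. Our target is $G=A'A$, which governs the interactions between goods and determines $A$ up to an orthogonal transformation.

### 1.2 The estimation technique

Suppose that pasta, sauce, cereal and milk, numbered 1 to 4, all cost one dollar. A shopper buys pasta and sauce on Monday, and cereal and milk on Friday. She might instead have bought pasta and milk on Monday, and cereal and sauce on Friday. The two histories involve the same total quantities and the same bill on each day. Her personal parameters therefore cancel, and the log odds of the second history against the first are $2(G_{12}+G_{34}-G_{14}-G_{23})$.

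With continuously distributed prices, such ties in expenditure have probability zero. Our first estimator uses the shoppers who come closest to a tie. It maximizes a concave function, and it is consistent when personal parameters are bounded and prices vary over an open set (Theorem 1).

Near ties cause bias. We remove it by noting that exact ties do exist among *fractional* bundles. Nobody buys these, but the formula for choice probabilities extends to them and can be interpolated from nearby integer bundles. With $L\ge4$ and a price density bounded below, this gives the rate $N^{-1/2}\exp(C(\ln N)^{2/3})$ and a normal limit (Theorem 2).

Theorem 3 gives lower bounds. The exponent $2/3$ cannot be reduced when $K=L$ is allowed and $\tilde d$ is personal. In the specification that LLQ estimate, some loss larger than every power of $\ln N$ remains, and one trip per consumer allows no polynomial rate.

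### 1.3 Related approaches

Estimating a logit model on a small set of alternatives goes back to McFadden (1978). Ma and Collins (2018) prove asymptotic normality for negative sampling in models without individual effects. Conditioning on totals to remove additive effects is due to Rasch (1960), Andersen (1970) and Chamberlain (1980), and D'Haultfœuille and Iaria (2016) combine it with sampled alternatives. We use that device to remove $b$. It does not remove personal price coefficients.

Our use of near ties follows Honoré and Kyriazidou (2000), whose estimator for the dynamic logit model also converges more slowly than root-$N$. Johnson (2004) and Chamberlain (2010) show that fixed effects can make the information bound zero in discrete choice panels. Theorem 3 is a quantitative result of this kind.

Our bias correction is an approximate moment condition in the sense of Dhaene and Weidner (2023), who build on Bonhomme (2012). Beyhum, Dhaene, Pakel and Weidner (2026) use polynomial methods to obtain a bias for average effects that decays exponentially in the number of periods. In our setting the number of periods stays at two, and the order of approximation grows with the size of the bundles used.

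Wang (2023) and Ouyang and Yang (2023) study bundle choice in short panels without the logit assumption, with additive individual effects and common slopes. Brunner, Heiss and Schmidt (2026) address short purchase records with a Bayesian factor model, which they assess by simulation.

Our lower bounds use Le Cam's two-point method (Tsybakov, 2009). They also draw on the link between polynomial approximation and indistinguishable mixtures, as in Cai and Low (2011).

### 1.4 Remainder of the paper

Section 2 sets up the panel model. Section 3 presents the estimators, Section 4 the lower bounds, and Section 5 the limitations. All proofs are in the appendices.

## 2 A Random Utility Model for Short Panels

### 2.1 The Model Defined

Throughout, $L$ is fixed, $K\le L$, and unmarked norms are Euclidean or Frobenius. A consumer's parameter is $\theta=(b,d_1,d_2,\tilde d)$, where $b,\tilde d\in\mathbb R^K$, $d_1>0$, $d_2\ge0$ and $A'\tilde d\ge0$. She buys $q$ with probability proportional to $\exp U(q,p)$ (LLQ, Propositions 1 and 2).

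A *general panel* is a population with a common $A$ and personal parameters $\theta_n$. The panel is *standard* if the first row of $A$ is non-negative and $\tilde d_n=d_{3n}e_1$ with $d_{3n}\ge0$. LLQ estimate a standard panel. Our estimators apply to all general panels. As in LLQ's theorem, there are no period dummies.

Consider $T$ independent trips with prices $\pi=(p_1,\dots,p_T)$. For a *history* $y=(q_1,\dots,q_T)$ put

$$\tau(y)=\sum_{t=1}^T\Big(q_t,\;-p_t'q_t,\;-(p_t'q_t)^2,\;-2(p_t'q_t)q_t\Big),\qquad Q_G(y)=\sum_{t=1}^Tq_t'Gq_t.$$

With $\eta=(A'b,d_1,d_2,A'\tilde d)\in\mathbb R^{2L+2}$, the probability of $y$ is

$$f(y\mid\pi;G,\eta)=\frac{\exp\big(\eta'\tau(y)-Q_G(y)\big)}{Z(\pi;G,\eta)}. \tag{2}$$

Completing the square in (1), and using $U(0,p)=0$, gives

$$U(q,p)\le\tfrac14\|b\|^2-d_1p'q-d_2(p'q)^2,\qquad 1\le Z\le e^{T\|b\|^2/4}\prod_{t,\ell}\big(1-e^{-d_1p_{t\ell}}\big)^{-1}. \tag{3}$$

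### 2.2 Totals and Differences

Write $s=\sum_tq_t$ for total quantities and $\sigma=\sum_tp_t'q_t$ for total expenditure. When $T=2$, also write $z=q_1-q_2$ and $w=p_1'q_1-p_2'q_2$. Then

$$\tau(y)=\Big(s,\;-\sigma,\;-\tfrac12(\sigma^2+w^2),\;-\sigma s-wz\Big). \tag{4}$$

Two histories with the same $s$, the same $\sigma$ and $w=0$ thus have the same $\tau$. Their relative probability depends on $G$ alone.

## 3 Estimation

In this section $T=2$. We fix an open ball $\mathcal P$, known to the analyst, whose closure lies in $\mathbb R^L_{++}$. Symmetric $L\times L$ matrices are identified with vectors of length $J=L(L+1)/2$.

### 3.1 Swaps

LLQ compare a purchased bundle with a short list of other bundles. We compare a history with another one obtained by moving goods between the two trips.

**Definition 1.** A *swap* $a$ is a pair of histories $y_a^-=(q_1,q_2)$ and $y_a^+=(q_1+v,q_2-v)$, where $v\in\mathbb Z^L\setminus\{0\}$. Its *index* and its *gap* are

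$$x_a(G)=Q_G(y_a^-)-Q_G(y_a^+),\qquad \Delta_a(\pi)=\max\big\{|p_1'v|,\,|p_2'v|,\,|p_1'q_1-p_2'q_2|\big\}.$$

**Proposition 1.** *For each swap $a$ there is a constant $C_a$ such that, for all $\pi\in\mathcal P^2$,*

$$\left|\ln\frac{f(y_a^+\mid\pi;G,\eta)}{f(y_a^-\mid\pi;G,\eta)}-x_a(G)\right|\le C_a\|\eta\|\,\Delta_a(\pi).$$

**Definition 2.** A finite set $\mathcal S$ of swaps is *feasible* if each $\Delta_a$ vanishes somewhere in $\mathcal P^2$. It is *distinguishing* if $H=0$ is the only symmetric matrix with $x_a(H)=0$ for all $a\in\mathcal S$.

**Proposition 2.** *Let $L\ge2$. There are integer vectors $v_1,\dots,v_J$ and rational points $\bar p_j\in\mathcal P$ such that $\bar p_j'v_j=0$ and the matrices $v_jv_j'$ form a basis of the symmetric matrices. In particular, a feasible and distinguishing set exists. If $L\ge4$, each $v_j$ is the first column of an integer $L\times3$ matrix $V_j$ of rank three with $V_j'\bar p_j=0$.*

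### 3.2 Consistent Estimation

For each consumer $n=1,\dots,N$ we observe prices $\rho_n=(\rho_{nt})_{t\le T}$ and a history $c_n$. Let $\mathcal F$ be the $\sigma$-field generated by all the $\rho_n$ and $\theta_n$, and let $\eta_n$ correspond to $(A,\theta_n)$.

**Assumption 1.** Given $\mathcal F$, the histories $c_n$ are independent, with mass functions $f(\cdot\mid\rho_n;G,\eta_n)$.

**Assumption 2.** For some constant $M$, we have $\|A\|\le M$, $\|\theta_n\|\le M$ and $d_{1n}\ge1/M$ for all $n$.

**Assumption 3.** The $\rho_n$ are i.i.d., and every non-empty open subset of $\mathcal P^2$ has positive probability.

**Assumption 4.** $P(\rho_n\in E)\ge\operatorname{vol}(E)/M$ for every Borel set $E\subseteq\mathcal P^2$.

Nothing restricts how $\theta_n$ depends on prices. The analyst need not know $M$ or $K$. Assumption 4 is not needed for consistency.

Fix a feasible and distinguishing set $\mathcal S$, and let $\bar N=\lceil N^{2/5}\rceil$. For each $a\in\mathcal S$, select from the consumers with $\rho_n\in\mathcal P^2$ the $\bar N$ who have the smallest gaps $\Delta_a(\rho_n)$, breaking ties by index. Let $N_a^\pm$ count the selected consumers with $c_n=y_a^\pm$. With $\Lambda(x)=1/(1+e^{-x})$, define

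$$\tilde G_N=\operatorname*{argmax}_{\Gamma\text{ symmetric}}\ \sum_{a\in\mathcal S}\Big[N_a^+\ln\Lambda\big(x_a(\Gamma)\big)+N_a^-\ln\Lambda\big(-x_a(\Gamma)\big)\Big]. \tag{5}$$

Set $\tilde G_N=0$ if there are too few consumers or no unique maximizer. The objective is concave. It contains no personal parameter and no normalizing constant.

**Theorem 1.** *Let $T=2$ and $L\ge2$. Under Assumptions 1–3, $\tilde G_N\to A'A$ almost surely. If Assumption 4 also holds, then with probability at least $1-CN^{-2}$,*

$$\|\tilde G_N-A'A\|\le CN^{-1/5}(\ln N)^{1/2}.$$

*The constant $C$ depends only on $L$, $M$, $\mathcal P$ and $\mathcal S$.*

The sampling scheme of LLQ's theorem is a special case, obtained by splitting one consumer's trips into consecutive pairs. So $A'A$ is also recovered in their setting, without their rank and moment conditions. The other quantities in their theorem are personal, and estimating them for a given consumer still requires many trips by that consumer.

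### 3.3 Bias Correction and Inference

Let $L\ge4$, and set

$$m=\lceil(\ln N)^{1/3}\rceil,\qquad h=e^{-m^2},\qquad \mathcal K=\{-m,\dots,m\}^3.$$

We build one estimating equation for each $j\le J$. Let $\bar q_j$ be the vector of row sums of the absolute values of $V_j$, and put

$$y_j(k)=(m\bar q_j+V_jk,\;m\bar q_j-V_jk),\qquad k\in\mathbb R^3.$$

For $k\in\mathcal K$ these are distinct histories with non-negative integer entries.

Let $\mathcal W_j$ be the set of consumers $n\equiv j\pmod J$ with $\rho_n\in\mathcal P^2$ and

$$\|V_j'\rho_{n1}-he_2\|_\infty\le h^2,\qquad\|V_j'\rho_{n2}-he_3\|_\infty\le h^2,\qquad|(\rho_{n1}-\rho_{n2})'\bar q_j|\le h^2. \tag{6}$$

For $n\in\mathcal W_j$ write $\delta_t=V_j'\rho_{nt}$. Using the cross product in $\mathbb R^3$, define

$$u_n=\frac{\delta_1\times\delta_2}{h^2},\qquad k_n=-m\,\frac{(\rho_{n1}-\rho_{n2})'\bar q_j}{\|\delta_1+\delta_2\|^2}\,(\delta_1+\delta_2).$$

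Along the line through $k_n$ with direction $u_n$, the fractional histories $y_j(k)$ have constant $s$, constant $\sigma$ and $w=0$. They are exactly tied.

We reach this line from the grid $\mathcal K$ by Lagrange interpolation. For $k\in\mathcal K$ let

$$I_k(x)=\prod_{i=1}^3\ \prod_{\substack{-m\le l\le m\\ l\ne k^{(i)}}}\frac{x^{(i)}-l}{k^{(i)}-l},\qquad \omega_n(k)=I_k(k_n+u_n)-2I_k(k_n)+I_k(k_n-u_n),$$

where superscripts denote coordinates. Define

$$\varphi_n(\Gamma)=\sum_{k\in\mathcal K}\omega_n(k)\exp\big(2k'V_j'\Gamma V_jk\big)\,1\{c_n=y_j(k)\},\qquad \Phi_j(\Gamma)=\frac1N\sum_{n\in\mathcal W_j}\varphi_n(\Gamma).$$

Let $\Phi=(\Phi_1,\dots,\Phi_J)'$ and let $\dot\Phi$ be its Jacobian. The estimator $\hat G_N$ is the result of two Newton steps

$$\Gamma\mapsto\Gamma-\dot\Phi(\Gamma)^{-1}\Phi(\Gamma),$$

starting from $\tilde G_N$. A step is skipped if the Jacobian is singular. Let $\hat\Omega$ be the diagonal matrix with entries $\hat\Omega_j=N^{-2}\sum_{n\in\mathcal W_j}\varphi_n(\hat G_N)^2$.

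**Theorem 2.** *Let $T=2$ and $L\ge4$, and let Assumptions 1–4 hold.*

1. *With probability at least $1-CN^{-2}$,*
$$\|\hat G_N-A'A\|\le N^{-1/2}\exp\big(C(\ln N)^{2/3}\big).$$
*The constant $C$ depends only on $L$, $M$, $\mathcal P$, $\mathcal S$ and the $V_j$.*
2. *The matrices $\hat\Omega$ and $\dot\Phi(\hat G_N)$ are invertible with probability tending to one, and*
$$\hat\Omega^{-1/2}\,\dot\Phi(\hat G_N)\,(\hat G_N-A'A)\xrightarrow{d}\mathcal N(0,I_J).$$

Part 2 gives Wald tests and confidence ellipsoids for $A'A$.

The exponent has a simple explanation. Interpolation of order $m$ leaves a bias of about $h^m$. It uses prices whose probability is a power of $h$, and bundles whose probability may be as small as $e^{-Cm^2}$. Minimizing $m^2+\ln(1/h)$ subject to $h^m\le1/N$ gives a value of order $(\ln N)^{2/3}$.

## 4 Limits to Estimation

Now fix any $T\ge1$. Let the $\rho_n$ be i.i.d. with a bounded density supported on a compact subset of $\mathbb R_{++}^{LT}$. Fix parameters $(A^*,\theta^*)$ with $A^*\ne0$ and $d_2^*>0$, and any neighborhood $\mathcal U$ of them. A panel is *local* if it satisfies Assumption 1, the pairs $(\rho_n,\theta_n)$ are i.i.d., and $(A,\theta_n)\in\mathcal U$ for all $n$.

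**Definition 3.** An accuracy $\epsilon_N$ is *unattainable* over a class of panels if

$$\liminf_{N\to\infty}\ \inf_{\check G_N}\ \sup\ P\big(\|\check G_N-A'A\|\ge\epsilon_N\big)\ge\tfrac12.$$

The infimum is over all estimators and the supremum is over the class.

**Theorem 3.** *In this setting, each of the following holds for some $c>0$.*

1. *Let $T=2$ and $K=L$. Suppose $A^*$ is invertible and every entry of $A^{*\prime}\tilde d^*$ is positive. Then $N^{-1/2}\exp(c(\ln N)^{2/3})$ is unattainable over local general panels.*
2. *Let $T$ and $K$ be arbitrary and let $(A^*,\theta^*)$ be standard. Then $N^{-1/2}\exp(c(\ln N)^{1/(2LT+4)})$ is unattainable over local standard panels, even if consumers differ only in $d_1$.*
3. *Let $T=1$ and let $(A^*,\theta^*)$ be standard. Then $c/\ln N$ is unattainable over local standard panels, even if consumers differ only in $b$.*

Take $L\ge4$, prices uniform on $\mathcal P^2$, and $\mathcal U$ small. Theorem 2 then applies uniformly to the panels in part 1. The minimax rate for general panels with two trips and unrestricted $K$ is therefore

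$$N^{-1/2}\exp\big(\Theta((\ln N)^{2/3})\big).$$

By part 3, two is also the smallest number of trips that allows a polynomial rate.

## 5 Concluding remarks

Two trips per consumer separate product interactions from bounded heterogeneity in tastes and price coefficients, at a statistical cost smaller than any power of $N$.

Three limitations remain. First, $L$ is fixed and the constants depend on it, so the results do not measure the gain from having $K$ much smaller than $L$. Second, the estimator in Theorem 2 uses rare prices and rare histories. It establishes what is attainable, but it would need very large samples in practice. Third, for standard panels with two trips we only place the optimal exponent of $\ln N$ between $1/(4L+4)$ and $2/3$.

## A Appendix: Swaps

### A.1 Proof of Proposition 1

By (2), the expression inside the absolute value is $\eta'(\tau(y_a^+)-\tau(y_a^-))$. The two histories have the same $s$. Their values of $\sigma$ differ by $(p_1-p_2)'v$, which is at most $2\Delta_a$ in absolute value. Both have $|w|\le3\Delta_a$. Since $s,z,\sigma,w$ are bounded for $\pi\in\mathcal P^2$, equation (4) gives $\|\tau(y_a^+)-\tau(y_a^-)\|\le C_a\Delta_a$. □

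### A.2 Proof of Proposition 2

Let $\mathcal O$ be the set of $v\in\mathbb R^L$ for which $p'v$ takes both signs on $\mathcal P$. It is an open cone. It is non-empty because it contains every non-zero vector orthogonal to the center of $\mathcal P$.

Suppose a symmetric $H$ has $v'Hv=0$ for all integer $v\in\mathcal O$. By scaling and continuity this holds on all of $\mathcal O$, so $H=0$. Hence the matrices $vv'$, for integer $v\in\mathcal O$, span the symmetric matrices. Choose a basis $v_jv_j'$ among them.

Take two rational points of $\mathcal P$ at which $p'v_j$ has opposite signs. The segment between them contains a rational point $\bar p_j\in\mathcal P$ with $\bar p_j'v_j=0$. The swap with $v=v_j$ and $q_1=q_2=(|v_{j\ell}|)_\ell$ has zero gap at $(\bar p_j,\bar p_j)$ and index $-2v_j'Gv_j$. These $J$ swaps are feasible and distinguishing.

Finally, $\bar p_j^\perp$ is a rational subspace of dimension $L-1$. If $L\ge4$, then $v_j$ extends to three independent integer vectors in it. □

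## B Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line, and $N$ is taken large. In B.1–B.3, the constants and the threshold for $N$ in the probability bounds depend only on the quantities listed in the theorems. Smaller $N$ are covered by increasing $C$.

### B.1 Proof of Theorem 1

We use a known property of weighted least squares (see Ben-Tal and Teboulle, 1990).

**Lemma 1.** *Let $X$ have full column rank. There is a constant $C$ such that $\|(X'WX)^{-1}X'We\|\le C\|e\|$ for every vector $e$ and every positive definite diagonal matrix $W$.*

*Proof.* Let $B$ range over the sets of rows for which the submatrix $X_B$ is square and invertible. By Cramer's rule and the Cauchy–Binet formula, $(X'WX)^{-1}X'We$ is the average of the vectors $X_B^{-1}e_B$, with weights proportional to $(\det X_B)^2\prod_{a\in B}W_{aa}$. Take $C=\max_B\|X_B^{-1}\|$. □

*Proof of Theorem 1.* Let $\bar\Delta$ be the largest gap among the selected consumers, over all swaps. Put $\bar\Delta=\infty$ if there are too few consumers.

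By feasibility and Assumption 3, the event $\{\rho_n\in\mathcal P^2,\ \Delta_a(\rho_n)<\delta\}$ has positive probability for every $\delta>0$. Since $\bar N/N\to0$, the strong law gives $\bar\Delta\to0$ almost surely.

Under Assumption 4 that probability is at least $c\delta^3$ for $\delta\le1$, because the event restricts three linear forms that vanish at an interior point of $\mathcal P^2$. For $\delta=CN^{-1/5}$, the expected number of such consumers is at least $2\bar N$. The binomial Chernoff bound then gives $\bar\Delta\le CN^{-1/5}$ with probability at least $1-CN^{-2}$.

Now condition on $\mathcal F$, which determines the selection. By (3) and Assumption 2, each selected consumer chooses each of $y_a^\pm$ with probability at least $c$. Together with Proposition 1, this gives

$$E[N_a^\pm\mid\mathcal F]\ge c\bar N,\qquad\left|\ln\frac{E[N_a^+\mid\mathcal F]}{E[N_a^-\mid\mathcal F]}-x_a(G)\right|\le C\bar\Delta.$$

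By Hoeffding's inequality, all counts lie within $(2\bar N\ln N)^{1/2}$ of their conditional means, except with probability $CN^{-4}$. On that event all counts are positive, and $e_a=\ln(N_a^+/N_a^-)-x_a(G)$ satisfies

$$|e_a|\le C\big(\bar\Delta+N^{-1/5}(\ln N)^{1/2}\big). \tag{7}$$

Since the counts are positive and $\mathcal S$ is distinguishing, the objective in (5) is strictly concave and tends to $-\infty$ at infinity. Its unique maximizer satisfies

$$\sum_a(N_a^++N_a^-)\Big[\Lambda\big(x_a(G)+e_a\big)-\Lambda\big(x_a(\tilde G_N)\big)\Big]x_a=0,$$

where each linear functional $x_a$ is viewed as a vector. By the mean value theorem,

$$\sum_aW_{aa}\big[e_a-x_a(\tilde G_N-G)\big]x_a=0$$

for some positive numbers $W_{aa}$. Lemma 1 gives $\|\tilde G_N-G\|\le C\max_a|e_a|$. The rate follows from (7), and almost sure convergence follows from (7) and the Borel–Cantelli lemma. □

### B.2 Proof of Theorem 2

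Write $O^*(x)$ for a quantity whose norm is at most $xe^{Cm^2}$. Note that $e^{Cm^2}=N^{o(1)}$ and $h^m\le1/N$. Here and in B.3, expectations and variances are conditional on $\mathcal F$.

**Lemma 2.** *For each $n\in\mathcal W_j$ there is an $\mathcal F$-measurable $\lambda_n>0$ with $|\ln\lambda_n|\le Cm^2$ such that:*

(a) *$\varphi_n$ and its first two derivatives are $O^*(1)$ on $\{\|\Gamma-G\|\le1\}$;*

(b) *$E\varphi_n(G)=O^*(1/N)$;*

(c) *the derivative of $\varphi_n$ at $G$ in direction $H$ has mean $4\lambda_n\big(v_j'Hv_j+O(h)\|H\|\big)$;*

(d) *$E[\varphi_n(G)^2]\ge e^{-Cm^2}$.*

The lemma is proved in B.3.

*Proof of Theorem 2.* **Step 1: the sets $\mathcal W_j$ are large.** The seven linear forms in (6) are $V_j'p_1$, $V_j'p_2$ and $(p_1-p_2)'\bar q_j$. They vanish at $(\bar p_j,\bar p_j)$. Since $\bar p_j'\bar q_j>0$, the vector $\bar q_j$ is outside the column space of $V_j$, so the forms are linearly independent.

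Condition (6) places their values in a cube of side $2h^2$ at distance $O(h)$ from zero. By Assumption 4 its probability, jointly with $\rho_n\in\mathcal P^2$, is at least $ch^{14}$. As $Nh^{14}=N^{1-o(1)}$, the Chernoff bound gives

$$|\mathcal W_j|\ge Ne^{-Cm^2}\quad\text{for all }j \tag{8}$$

with probability at least $1-CN^{-2}$. This event belongs to $\mathcal F$, and we work on it.

**Step 2: the Jacobian.** Let $B=E\dot\Phi(G)$, and let $B_0$ be the invertible map $H\mapsto(v_j'Hv_j)_j$. By Lemma 2(c),

$$B=\operatorname{diag}(4\bar\lambda_j)\,\big(B_0+O(h)\big),\qquad\bar\lambda_j=\frac1N\sum_{n\in\mathcal W_j}\lambda_n.$$

By (8), $\bar\lambda_j\ge e^{-Cm^2}$, so $B^{-1}=O^*(1)$. Lemma 2(a), Lemma 2(b) and Hoeffding's inequality show that, with probability at least $1-CN^{-2}$,

$$\Phi(G)=O^*(N^{-1/2}),\qquad\dot\Phi(G)=B+O^*(N^{-1/2}). \tag{9}$$

**Step 3: the Newton steps.** Suppose (9) holds and $e=\|\Gamma-G\|\le N^{-1/6}$. By Lemma 2(a), $\dot\Phi(\Gamma)=B+O^*(e+N^{-1/2})$. This matrix is therefore invertible, with inverse $B^{-1}+O^*(e+N^{-1/2})$. Taylor's theorem gives $\Phi(G)=\Phi(\Gamma)+\dot\Phi(\Gamma)(G-\Gamma)+O^*(e^2)$. Hence

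$$\Gamma-\dot\Phi(\Gamma)^{-1}\Phi(\Gamma)-G=-B^{-1}\Phi(G)+O^*(e^2+N^{-1}).$$

This holds for all such $\Gamma$ at once, so $\Gamma$ may depend on the data. On the event in Theorem 1, the initial error is $O^*(N^{-1/5})$. After one step it is $O^*(N^{-2/5})$. After two steps,

$$\hat G_N-G=-B^{-1}\Phi(G)+O^*(N^{-4/5}). \tag{10}$$

The right side is $O^*(N^{-1/2})$, which proves part 1.

**Step 4: normality.** Let $\Omega_j=\operatorname{Var}\Phi_j(G)$. By (8) and Lemma 2(b) and (d), $N\Omega_j\ge e^{-Cm^2}$.

Given $\mathcal F$, the variable $\Omega_j^{-1/2}\Phi_j(G)$ is a sum of independent terms, each of which is $O^*(N^{-1/2})$. It has variance one and mean $O^*(N^{-1/2})$. By the Berry–Esseen theorem its conditional distribution tends to $\mathcal N(0,1)$, uniformly on (8). The sets $\mathcal W_j$ are disjoint, so the $J$ variables are conditionally independent. Their joint distribution thus tends to $\mathcal N(0,I_J)$.

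Hoeffding's inequality, Lemma 2(a) and (b), and part 1 give $N\hat\Omega_j=N\Omega_j+O^*(N^{-1/2})$ with probability tending to one. So $\hat\Omega_j/\Omega_j\to1$ in probability. By Step 3, with probability tending to one, $\dot\Phi(\hat G_N)$ is invertible and

$$\dot\Phi(\hat G_N)(\hat G_N-G)=-\Phi(G)+O^*(N^{-4/5}).$$

After division by $\Omega_j^{1/2}$, the remainder is $O^*(N^{-3/10})$. Part 2 follows from Slutsky's lemma. □

### B.3 Proof of Lemma 2

Drop the index $j$. By (6), $u_n=e_1+O(h)$ and $k_n=O(mh)$. Thus $k_n$ and $k_n\pm u_n$ lie in $[-m,m]^3$, where $|I_k|\le(2m)^{6m}$. It follows that $\sum_k|\omega_n(k)|=O^*(1)$. Since $\|k\|^2\le3m^2$ on $\mathcal K$, part (a) follows.

Interpolation on $\mathcal K$ reproduces every polynomial $F$ of degree at most $2m$. For such $F$,

$$\sum_{k\in\mathcal K}\omega_n(k)F(k)=F(k_n+u_n)-2F(k_n)+F(k_n-u_n). \tag{11}$$

At $y(k)$ we have $s=2m\bar q$, $z=2Vk$, and

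$$\sigma(k)=\sigma(k_n)+(\delta_1-\delta_2)'(k-k_n),\qquad w(k)=(\delta_1+\delta_2)'(k-k_n).$$

Define $g(k)=\eta_n'\big[\tau(y(k))-\tau(y(k_n))\big]$, a polynomial of degree at most two. Because $\delta_1'u_n=\delta_2'u_n=0$, equation (4) shows that $g$ vanishes on the line $k_n+\mathbb Ru_n$. On $\mathcal K$, both $\sigma(k)-\sigma(k_n)$ and $w(k)$ are $O(mh)$, while $\sigma,s,z$ are $O(m)$. Hence $|g|\le Cm^2h$ on $\mathcal K$.

Since $Q_G(y(k))=2m^2\bar q'G\bar q+2k'V'GVk$, equation (2) gives

$$P(c_n=y(k)\mid\mathcal F)=\lambda_n\exp\big(g(k)-2k'V'GVk\big), \tag{12}$$

where

$$\lambda_n=\exp\big(\eta_n'\tau(y(k_n))-2m^2\bar q'G\bar q\big)\big/Z(\rho_n;G,\eta_n).$$

By (3) and Assumption 2, $|\ln\lambda_n|\le Cm^2$.

Let $F_0=\sum_{i=0}^{m-1}g^i/i!$. This polynomial has degree at most $2m-2$ and equals one on the line. On $\mathcal K$,

$$|e^g-F_0|\le C(Cm^2h)^m=O^*(1/N).$$

By (12) and then (11),

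$$E\varphi_n(G)=\lambda_n\sum_k\omega_n(k)e^{g(k)}=\lambda_n(1-2+1)+O^*(1/N),$$

which is (b).

For (c), apply (11) to the polynomial $2(k'V'HVk)F_0(k)$, whose degree is at most $2m$. The mean derivative is

$$\lambda_n\sum_k\omega_n(k)\,2(k'V'HVk)\,e^{g(k)}=4\lambda_nu_n'V'HVu_n+O^*(1/N)\|H\|.$$

Now $Vu_n=v+O(h)$, and the last term is at most $\lambda_nh\|H\|$ in absolute value for large $N$. This proves (c).

Finally, (11) with $F(k)=\|k\|^2$ gives $\sum_k\omega_n(k)\|k\|^2=2\|u_n\|^2\ge1$. So $|\omega_n(k)|\ge cm^{-5}$ for some $k\in\mathcal K$. By (12), this $k$ alone contributes at least $e^{-Cm^2}$ to $E[\varphi_n(G)^2]$, which proves (d). □

### B.4 Proof of Theorem 3

Let $G^*$, $\eta^*$ and $f^*$ correspond to $(A^*,\theta^*)$. Write $Q=Q_{G^*}$, and write $E^*$ for expectation under $f^*$ at given prices. Let $\underline p>0$ be a lower bound on all prices, so that $\|s\|_1\le\sigma/\underline p$. Then $0\le Q\le C\sigma^2$. Also $\|\tau\|_1\le C\sigma^2$, because $\sigma\ge\underline p$ unless $y=0$.

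By (3), $f^*(y)\le C\exp(-d_2^*\sigma^2/T)$. With $\kappa=d_2^*/(2T)$ and a small constant $r\in(0,1]$, we therefore have, uniformly in prices,

$$E^*e^{\kappa\sigma^2}\le C,\qquad r\|\tau(y)\|_1\le\kappa\sigma^2/8. \tag{13}$$

We compare $A^*$ with $A^\varepsilon=\sqrt{1+\varepsilon}\,A^*$, for which $G^\varepsilon=(1+\varepsilon)G^*$. Dividing $b^*$ and $\tilde d^*$ by $\sqrt{1+\varepsilon}$ keeps $\eta^*$ unchanged.

In part 1 let $\mathcal Z=[-r,r]^{2L+2}$. In part 2 let $\mathcal Z$ be the subset of this cube on which only the $d_1$ coordinate is non-zero. For small $r$ and $\varepsilon\ge0$, every $\eta^*+\zeta$ with $\zeta\in\mathcal Z$ arises from permitted parameters $(A^\varepsilon,\theta)\in\mathcal U$. In part 1 this uses the invertibility of $A^*$ and the positivity of $A^{*\prime}\tilde d^*$. In part 2 the parameters are standard.

Put $\bar R=(2\kappa^{-1}\ln N)^{1/2}$. For a signed measure $\xi$, write $\hat\xi(y)=\int e^{\zeta'\tau(y)}\xi(d\zeta)$. For a polynomial $F$, let $\|F\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We need two lemmas, proved in B.5.

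**Lemma 3.** *Let $R\to\infty$ with $R^2=o(\ln N)$. Suppose that, for all $\pi$ outside a set of probability at most $e^{-R^2/2}$, there is a signed measure $\xi$ on $\mathcal Z$, measurable in $\pi$, with total variation at most $N^{1/10}$ and*

$$\hat\xi(y)=Q(y)\ \text{ if }\sigma\le R,\qquad|\hat\xi(y)|\le e^{\kappa\sigma^2/8}\ \text{ if }R<\sigma\le\bar R.$$

*Then, for some $c>0$, $N^{-1/2}e^{cR^2}$ is unattainable over the panels with $A=A^\varepsilon$, $\varepsilon\ge0$ small, and $\eta_n\in\eta^*+\mathcal Z$.*

**Lemma 4.** *For integers $k,D\ge1$ there is a function $S$ on $\mathbb R^k$, with $1\le S(x)\le e^{r\|x\|_1}$, that has the following property. For each polynomial $F$ of degree at most $D$ there is a signed measure on $[-r,r]^k$, linear in $F$, with Laplace transform $FS$ and total variation at most $(D/r)^D\|F\|_1$.*

*Proof of Theorem 3.* Parts 1 and 2 share a construction. Given $R$, let $\nu=\lceil R/\underline p\rceil$. Call $\pi$ *good* if $|x'\pi|\ge e^{-R^2}$ for every non-zero $x\in\mathbb Z^{LT}$ with $\|x\|_\infty\le2\nu$. The price density is bounded and has compact support. So the other prices have probability at most $C(4\nu+1)^{LT}e^{-R^2}\le e^{-R^2/2}$.

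Fix a good $\pi$. For each history $y^\circ\ne0$ with $\sigma^\circ\le R$, we construct a polynomial $F_{y^\circ}$ in $\tau$ that equals one at $y^\circ$. Here a superscript $\circ$ marks values at $y^\circ$. With $D$ a common bound on the degrees, we then apply Lemma 4 to

$$F=\sum_{y^\circ}\frac{Q(y^\circ)}{S(\tau(y^\circ))}F_{y^\circ}. \tag{14}$$

The sum has at most $CR^{LT}$ terms, with coefficients at most $CR^2$. The history $0$ can be omitted because $Q(0)=0$. The coefficients of $F$ will be measurable in $\pi$.

**Part 1.** Take $R=c_0(\ln N)^{1/3}$, with $c_0$ chosen below, and let $\bar\nu=\lceil\bar R/\underline p\rceil$. By (4), each of $s_\ell$, $\sigma$, $w^2$ and $wz_\ell$ is a fixed polynomial in $\tau$ of degree at most two. Let $F_{y^\circ}=F_1F_2F_3$, where

$$F_1=\prod_{\ell=1}^L\prod_{\substack{0\le i\le\bar\nu\\i\ne s^\circ_\ell}}\frac{s_\ell-i}{s^\circ_\ell-i},\qquad F_2=\prod_{\ell=1}^L\prod_{\substack{0\le i\le\nu\\i\ne|z^\circ_\ell|}}\frac{(wz_\ell)^2-i^2w^2}{(w^\circ)^2\big((z_\ell^\circ)^2-i^2\big)},\qquad F_3=\prod_{\tilde y}\frac{\sigma-\sigma(\tilde y)}{\sigma^\circ-\sigma(\tilde y)}.$$

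The last product runs over the histories $\tilde y\ne y^\circ$ with the same $s$ and the same $|z_1|,\dots,|z_L|$ as $y^\circ$. There are fewer than $2^L$ of them. Since $\pi$ is good, $|w^\circ|$ and each $|\sigma^\circ-\sigma(\tilde y)|$ are at least $e^{-R^2}$.

Consider a history $y$ with $\sigma\le\bar R$. The factor $F_1$ vanishes unless $s=s^\circ$. In that case $|z_\ell|\le\nu$, so $F_2$ vanishes unless $|z_\ell|=|z^\circ_\ell|$ for all $\ell$. In that case $F_3$ vanishes unless $y=y^\circ$. Thus $F_{y^\circ}$ is the indicator of $y^\circ$ on $\{\sigma\le\bar R\}$. The measure obtained from (14) therefore has $\hat\xi=Q$ for $\sigma\le R$, and $\hat\xi=0$ for $R<\sigma\le\bar R$.

We may take $D=L\bar\nu+4L\nu+2^L=O(\sqrt{\ln N})$. Moreover,

$$\|F_1\|_1\le(1+\bar\nu)^{L\bar\nu},\qquad\|F_2\|_1\le\big(C\nu^2e^{2R^2}\big)^{L\nu},\qquad\|F_3\|_1\le\big(C\nu e^{R^2}\big)^{2^L}.$$

The logarithm of the total variation is thus at most $CR^3+o(\ln N)$, with $C$ independent of $c_0$. Choose $c_0$ so that $Cc_0^3<1/10$. Lemma 3 gives part 1.

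**Part 2.** Take $R=(\ln N)^{1/(4LT+8)}$ and $D_0=\lceil(\ln N)^{3/4}\rceil$. We use Lemma 4 in the single coordinate $-\sigma$ of $\tau$. Put

$$F_{y^\circ}=\left(\frac{\bar R-\sigma}{\bar R-\sigma^\circ}\right)^{D_0}\prod_{\tilde y\ne y^\circ:\ \sigma(\tilde y)\le2R}\frac{\sigma-\sigma(\tilde y)}{\sigma^\circ-\sigma(\tilde y)}.$$

The product has at most $CR^{LT}$ factors, and each of its denominators is at least $e^{-R^2}$ in absolute value. On $\{\sigma\le2R\}$, the polynomial $F_{y^\circ}$ is the indicator of $y^\circ$. For $2R<\sigma\le\bar R$, using $R^{LT+2}=(\ln N)^{1/4}$,

$$|F_{y^\circ}|\le e^{-D_0R/\bar R}\big(\bar Re^{R^2}\big)^{CR^{LT}}\le\exp\big((C-cR)(\ln N)^{1/4}\big).$$

Since $R\to\infty$, we get $|F|\le1$ on this range. There $|\hat\xi|\le S\le e^{\kappa\sigma^2/8}$ by (13). Also $\hat\xi=Q$ for $\sigma\le R$, and $\hat\xi=0$ for $R<\sigma\le2R$.

Finally, we may take $D=2D_0$, and $\|F\|_1\le e^{CD_0}$. The total variation is at most $\exp(CD_0\ln D_0)\le N^{1/10}$. Lemma 3 gives part 2.

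**Part 3.** Let $\phi$ be the standard normal density on $\mathbb R^K$. We use the Gaussian (Hubbard–Stratonovich) identity

$$\int\exp\big(\sqrt{2\varepsilon}\,x'A^*q\big)\phi(x)\,dx=\exp(\varepsilon q'G^*q).$$

Let $\eta(x)$ be $\eta^*$ with $\sqrt{2\varepsilon}A^{*\prime}x$ added to its first block. Under $A^\varepsilon$ this corresponds to $b=(b^*+\sqrt{2\varepsilon}x)/\sqrt{1+\varepsilon}$. The identity gives

$$f^*(q)=\int f\big(q\mid\pi;G^\varepsilon,\eta(x)\big)\,\mu(dx),\qquad\mu(dx)=\frac{Z(\pi;G^\varepsilon,\eta(x))}{Z(\pi;G^*,\eta^*)}\,\phi(x)\,dx.$$

Summing over $q$ shows that $\mu$ is a probability measure. By (3), the ratio of normalizing constants is at most $Ce^{\varepsilon\|x\|^2}$. For $\varepsilon\le1/8$ it follows that

$$\mu\big(\sqrt{2\varepsilon}\,\|x\|>r\big)\le Ce^{-r^2/(8\varepsilon)}.$$

Take $\varepsilon=r^2/(16\ln N)$, and condition $\mu$ on $\sqrt{2\varepsilon}\|x\|\le r$. For small $r$, this defines a local standard panel with matrix $G^\varepsilon$ in which only $b$ varies. The law of one observation is within $CN^{-2}$ in total variation of its law under $(A^*,\theta^*)$. The laws of the samples are therefore within $C/N$. Under one of the two panels, any estimator errs by at least $\varepsilon\|G^*\|/2$ with probability at least $1/2-C/N$. □

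### B.5 Proofs of lemmas used to prove Theorem 3

*Proof of Lemma 3.* Set $\xi=0$ at the exceptional prices, and let $\xi=\xi^+-\xi^-$ be the Jordan decomposition. Write $\delta_0$ for the point mass at zero. We define two panels, in each of which $\eta_n=\eta^*+\zeta_n$.

- In panel 0 the matrix is $G^*$. Given $\pi$, the law of $\zeta_n$ is proportional to $Z(\pi;G^*,\eta^*+\zeta)(\delta_0+\varepsilon\xi^-)(d\zeta)$.
- In panel 1 the matrix is $G^\varepsilon$. Given $\pi$, the law of $\zeta_n$ is proportional to $Z(\pi;G^\varepsilon,\eta^*+\zeta)(\delta_0+\varepsilon\xi^+)(d\zeta)$.

By (2), the conditional mass functions of a history are proportional to

$$g_0=f^*\,(1+\varepsilon\hat\xi^-),\qquad g_1=f^*\,e^{-\varepsilon Q}(1+\varepsilon\hat\xi^+),$$

where $\hat\xi^\pm$ are the transforms of $\xi^\pm$.

For non-zero vectors in a Hilbert space, $\big\|x/\|x\|-\tilde x/\|\tilde x\|\big\|\le2\|x-\tilde x\|/\|x\|$. Apply this to $\sqrt{g_0}$ and $\sqrt{g_1}$, and use $g_0\ge f^*$. The squared Hellinger distance between the two conditional laws is at most

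$$4\sum_y(\sqrt{g_1}-\sqrt{g_0})^2\le4E^*\Big[\Big(\frac{g_1-g_0}{f^*}\Big)^2\Big].$$

Next,

$$\frac{g_1-g_0}{f^*}=\varepsilon(\hat\xi-Q)+(e^{-\varepsilon Q}-1+\varepsilon Q)+\varepsilon\hat\xi^+(e^{-\varepsilon Q}-1).$$

Since $Q\ge0$, the last two terms together are at most $\varepsilon^2(Q^2+Q\hat\xi^+)$ in absolute value. By (13), $\hat\xi^++\hat\xi^-\le N^{1/10}e^{\kappa\sigma^2/8}$. So these terms have second moment at most $C\varepsilon^4N^{1/5}$.

At non-exceptional prices, the hypotheses and (13) give

$$E^*[(\hat\xi-Q)^2]\le CE^*\big[e^{\kappa\sigma^2/4};\sigma>R\big]+CN^{1/5}E^*\big[e^{\kappa\sigma^2/4};\sigma>\bar R\big]\le Ce^{-3\kappa R^2/4}+CN^{1/5-3/2}.$$

At exceptional prices the left side is $E^*[Q^2]\le C$. Let $c_1=\min(\kappa,1)/2$. Averaging over prices, the squared Hellinger distance between the laws of $(\rho_n,c_n)$ satisfies

$$\mathrm H^2\le C\varepsilon^2e^{-c_1R^2}+C\varepsilon^4N^{1/5}.$$

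Take $\varepsilon=N^{-1/2}e^{c_1R^2/4}$. Then $N\mathrm H^2\to0$. The total variation distance between the two sample laws is at most $(N\mathrm H^2)^{1/2}$, so it tends to zero. Under one of the two panels, any estimator errs by at least $\varepsilon\|G^*\|/2$ with probability at least $1/2-o(1)$. Any $c<c_1/4$ now gives the result. □

*Proof of Lemma 4.* Let $t=r/D$. The uniform distribution on $[-t,t]$ has Laplace transform $S_0(x)=\sinh(tx)/(tx)$, and $1\le S_0(x)\le e^{t|x|}$. The signed measure with masses $\pm1/(2t)$ at $\pm t$ has transform $xS_0(x)$ and total variation $1/t$.

For $0\le i\le D$, convolve $i$ copies of the second measure with $D-i$ copies of the first. The result is supported on $[-r,r]$, has transform $x^iS_0(x)^D$, and has total variation at most $t^{-i}$.

Set $S(x)=\prod_{l=1}^kS_0(x_l)^D$. Products of these measures across coordinates represent each monomial of degree at most $D$, multiplied by $S$, with total variation at most $t^{-D}$. Taking linear combinations completes the proof. □
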